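# An exact polynomial criterion for congruency constraints modulo prime powers m ≥ 3, and a disproof of the cross number conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

A system of $k$ linear congruences modulo $m$ on the subsets of a ground set $V$, using $u$ auxiliary elements, has cost $k(m-1)-u$. We ask for the least cost of a system that excludes a prescribed family of subsets of $V$ and has no non-empty solution consisting of auxiliary elements only. For every prime power $m=p^\alpha\ge 3$, we show that the answer is the least $p$-adically weighted degree of an integer polynomial that vanishes on the family and is not divisible by $p$ at the empty set. The number $k$ is unrestricted.

For these moduli, this determines exactly how much an arbitrary side constraint can add to the order $k(m-1)$ of partial enumeration in congruency constrained submodular minimisation. For odd $m$, a single parity constraint can add $\Omega(\sqrt k)$, and the same holds for the Davenport constant. The earlier lower bound was logarithmic.

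We also determine the cross number of $\mathbb Z_p^k\oplus\mathbb Z_2^s$ for odd primes $p$ and $k$ large in terms of $p$ and $s$, expressing it through covering radii of binary codes. This disproves the cross number conjecture of Krause and Zahlten. It fails for $\mathbb Z_n^r$ whenever $n$ is even but not a power of two, and $r$ is large.

# 1 Introduction

Bounds for problems with congruency constraints are usually proved by turning the constraints into a polynomial of low degree. In this paper, we go in the opposite direction, from an arbitrary polynomial to congruences. We first recall the two settings in which we apply this, and then state our results.

## 1.1 Partial enumeration under congruency constraints

Let $\mathcal L$ be a lattice, i.e., a family of subsets of a finite set that is closed under unions and intersections. We want to minimise a submodular function $f\colon\mathcal L\to\mathbb Z$ over a non-empty subfamily $\mathcal G\subseteq\mathcal L$.

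The *partial enumeration procedure of order $d$* considers all disjoint sets $A,B$ with $|A|,|B|\le d$. For each pair, it computes the minimal minimiser of $f$ among the sets in $\mathcal L$ that contain $A$ and avoid $B$. It returns the best of these sets that lies in $\mathcal G$. The procedure is *correct on $\mathcal G$* if it finds an optimum for every submodular $f$.

Goemans and Ramakrishnan [7] showed that order 1 is correct on parity families. Nägele [14] and Nägele, Sudakov and Zenklusen [15] showed that order $k(m-1)$ is correct under $k$ constraints $|S\cap S_i|\equiv r_i\pmod m$ if $m$ is a prime power. Their proof rules out certain set systems by means of polynomial transformations. For other moduli, the transformations are unavailable [14, Section 4.5], and the set systems exist [1].

These are obstacles to a method of proof. They raise the question of whether the polynomial argument gives anything away, in particular when congruences are combined with further constraints, as in [14, Section 5.4].

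## 1.2 Zero-sum constants and prior results

A sequence in a finite abelian group $G$ is *zero-sum free* if no non-empty subsequence has sum zero. The *Davenport constant* $\mathsf D(G)$ is one more than the largest length of such a sequence. A zero-sum free sequence of length $t$ gives an instance that needs partial enumeration of order $t$: minimise $-|S|$ over the index sets $S$ with sum zero.

Olson [16] and van Emde Boas and Kruyswijk [2] proved $\mathsf D(\mathbb Z_m^k)=k(m-1)+1$ for prime powers $m$. Gao, Geroldinger, Wang and Zeng [3] recently showed that for every other $m$, this formula fails for some $k$. Wang [17] found groups of fixed rank in which $\mathsf D(G)$ exceeds its classical lower bound by arbitrarily much. For a fixed odd prime power $m$, the best lower bound on $\mathsf D(\mathbb Z_m^k\oplus\mathbb Z_2)-k(m-1)$ that we know of has order $\log k$. It is due to Liu [10], who extended work of Mazur [12].

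The *cross number* of a sequence $g_1,\dots,g_t$, introduced by Krause [8], is $\sum_i 1/\operatorname{ord}(g_i)$. Let $\operatorname{cr}(G)$, usually written $\mathsf k(G)$, be its maximum over zero-sum free sequences. If $G=\bigoplus_i\mathbb Z_{q_i}$ with prime powers $q_i$, then taking $q_i-1$ copies of each generator gives

$$\operatorname{cr}(G)\ \ge\ \operatorname{cr}^*(G):=\sum_i\frac{q_i-1}{q_i}.$$

Krause and Zahlten [9] conjectured that the largest cross number of a minimal zero-sum sequence is $\operatorname{cr}^*(G)+1/\exp(G)$. Appending the negative of its sum to a zero-sum free sequence gives a minimal zero-sum sequence, so their conjecture implies

$$\operatorname{cr}(G)=\operatorname{cr}^*(G)\quad\text{for every finite abelian group }G. \tag{1.1}$$

Equation (1.1) holds for $p$-groups [4] and for several further classes [5]. See [6] for general upper bounds. We are not aware of an earlier counterexample to either statement.

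## 1.3 Our results

Let $V$ be a finite set and let $\mathcal Z$ be a family of non-empty subsets of $V$. We write $w(X)=\sum_{v\in X}w(v)$.

**Definition 1.1 (System, cost).** A *system modulo $m$* on $V$ consists of a finite set $U$ of auxiliary elements and a map $w\colon V\mathbin{\dot\cup}U\to\mathbb Z_m^k$. Its *solutions* are the sets $X\subseteq V\cup U$ with $w(X)=0$, and its *cost* is $k(m-1)-|U|$.

The system *excludes* $\mathcal Z$ if $X=\emptyset$ is the only solution with $X\cap V\in\mathcal Z\cup\{\emptyset\}$. We let $\operatorname{cost}_m(\mathcal Z)$ be the infimum of the costs of such systems, over all $k$ and $U$.

Every function $P\colon 2^V\to\mathbb Z$ is a multilinear polynomial, namely

$$P(X)=\sum_{I\subseteq X}c_I(P),\qquad\text{where}\quad c_I(P)=\sum_{X\subseteq I}(-1)^{|I\setminus X|}P(X).$$

**Definition 1.2 (Weighted degree).** Let $m=p^\alpha$ be a prime power, let $\varphi=m-m/p$, and let $v_p$ be the $p$-adic valuation. We set

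$$\deg_m P=\max\{\,|I|-\varphi\cdot v_p(c_I(P)) \mid c_I(P)\ne0\,\}.$$

We let $\deg_m(\mathcal Z)$ be the minimum of $\deg_m P$ over all $P\colon 2^V\to\mathbb Z$ that vanish on $\mathcal Z$ and satisfy $p\nmid P(\emptyset)$.

Note that $0\le\deg_m(\mathcal Z)\le|V|$. Our main result is the following.

**Theorem 1.3.** *If $m\ge3$ is a prime power, then $\operatorname{cost}_m(\mathcal Z)=\deg_m(\mathcal Z)$ for all $V$ and $\mathcal Z$.*

The inequality "$\ge$" is the polynomial method in the $p$-adic form of Fleck, Weisman [18] and Wilson [19]. The new part is the converse: every polynomial can be replaced by linear congruences without any loss. The systems that we construct may have very many congruences. The theorem is false for $m=2$ (Remark 4.6).

Our first application concerns partial enumeration. For a non-empty family $\mathcal F\subseteq2^V$ and $T\in\mathcal F$, consider the families

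$$\mathcal Z_T^-=\{\emptyset\ne X\subseteq T\mid T\setminus X\in\mathcal F\},\qquad \mathcal Z_T^+=\{\emptyset\ne X\subseteq V\setminus T\mid T\cup X\in\mathcal F\}$$

on the ground sets $T$ and $V\setminus T$, respectively. The *excess* of $\mathcal F$ is

$$\operatorname{exc}_m(\mathcal F)=\max_{T\in\mathcal F}\max\{\,|T|-\deg_m(\mathcal Z_T^-),\ |V\setminus T|-\deg_m(\mathcal Z_T^+)\,\}.$$

**Theorem 1.4.** *Let $m$ be a prime power and let $\emptyset\neq\mathcal F\subseteq 2^V$. Consider non-empty families*

$$\mathcal G=\{S\in\mathcal L\mid S\cap V\in\mathcal F,\ \ |S\cap S_i|\equiv r_i \ (\mathrm{mod}\ m)\text{ for }i=1,\dots,k\},$$

*where $k\ge1$ and $\mathcal L$ is a lattice on a finite set $V\mathbin{\dot\cup}U$.*

*(i) The partial enumeration procedure of order $k(m-1)+\operatorname{exc}_m(\mathcal F)$ is correct on every such $\mathcal G$.*

*(ii) If $m\ge3$, then for some $k$ and $U$, there is such a $\mathcal G$ with $\mathcal L=2^{V\cup U}$ on which every smaller order fails, even for a modular function.*

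As $\operatorname{exc}_m(2^V)=0$, part (i) contains the bound of [14, 15]. For the family of even sets, we can also control the number of congruences.

**Theorem 1.5.** *For every odd prime power $m$, there is $c>0$ such that for all $k\ge1$,*

$$\mathsf D(\mathbb Z_m^k\oplus\mathbb Z_2)-1\ \ge\ k(m-1)+\lfloor c\sqrt k\rfloor .$$

*Partial enumeration needs at least this order for some problem with $k$ constraints modulo $m$ and one constraint modulo 2.*

The concluding problem of [14] asks whether order $\ell$ suffices for an intersection of $\ell$ parity families, which here would give $k(m-1)+1$. That this is too small already follows from $\mathbb Z_3\oplus\mathbb Z_2\cong\mathbb Z_6$. Theorem 1.5 shows that the deficit grows at least like $\sqrt k$.

To state our result on cross numbers, let $h=(h_v)_{v\in V}$ be a finite sequence of non-zero elements of $\mathbb Z_2^s$, and put

$$\operatorname{disc}(h)=\min_{\varepsilon\in\{\pm1\}^V}\ \max_{\lambda\in\mathbb Z_2^s}\ \sum_{v\in V}\varepsilon_v(-1)^{\langle\lambda,h_v\rangle}.$$

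This equals $|V|-2R$, where $R$ is the covering radius of the binary code whose generator matrix has columns $h_v$. Let $\rho(s)$ be the maximum of $\operatorname{disc}(h)$ over all $h$, so $\rho(0)=0$. We will see that $2^{(s-1)/2}\le\rho(s)\le2^s$ for $s\ge1$.

**Theorem 1.6.** *(i) Let $p$ be an odd prime and let $s\ge0$. Then*

$$\operatorname{cr}(\mathbb Z_p^k\oplus\mathbb Z_2^s)\ \le\ \frac{k(p-1)}p+\max_{0\le t\le s}\Big(\frac{s-t}2+\frac{\rho(t)}{2p}\Big),$$

*with equality for all sufficiently large $k$. In particular, (1.1) fails for $\mathbb Z_3^k\oplus\mathbb Z_2^{12}$ if $k$ is large.*

*(ii) If $n$ is even and not a power of two, there is $r_0$ such that $\operatorname{cr}(\mathbb Z_n^r)\ge\operatorname{cr}^*(\mathbb Z_n^r)+\lfloor r/r_0\rfloor$ for all $r$.*

## 1.4 Organisation of the paper

Section 2 proves the lower bound in Theorem 1.3. Section 3 introduces circuits built from congruences, and Section 4 uses them to prove the upper bound. Sections 5, 6 and 7 contain the proofs of Theorems 1.4, 1.5 and 1.6, respectively. Section 8 lists open problems.

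# 2 From congruences to polynomials

In this section, $m=p^\alpha$ is any prime power. We bound the weighted degree of a system of congruences and deduce the lower bound on its cost.

We use two rules. First, expanding a product gives $\deg_m(PQ)\le\deg_mP+\deg_mQ$. Second, for $P\colon2^{V\cup U}\to\mathbb Z$ and $X\subseteq V$, put

$$P^U(X)=\sum_{Y\subseteq U}(-1)^{|Y|}P(X\cup Y).$$

Then $c_I(P^U)=(-1)^{|U|}c_{I\cup U}(P)$, and hence

$$\deg_mP^U\le\deg_mP-|U|. \tag{2.1}$$

The next lemma is the Fleck–Weisman congruence [18], together with one case in which it is sharp. We include a short proof.

**Lemma 2.1.** *Let $y=1-T$ in the ring $\mathbb Z[T]/(T^m-1)$.*

*(i) For every $t\ge 0$, the element $y^t$ is divisible by $p^a$ for some integer $a\ge0$ with $\varphi a\ge t-(m-1)$.*

*(ii) The coefficient of $T^0$ in $y^{m+\varphi-1}$ is divisible by $p$, but not by $p^2$.*

*Proof.* From $(1-y)^m=1$, we get

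$$y^m=\sum_{i=1}^{m-1}\pm\binom mi y^i. \tag{2.2}$$

The valuation of $\binom mi$ is $\alpha-v_p(i)$. It equals 1 if $m/p$ divides $i$, and it is at least 2 otherwise. As $m/p+\varphi=m\le2\varphi$, we have $i+\varphi\, v_p\binom mi\ge m$ in both cases.

Give a term $cy^i$ the weight $i+\varphi v_p(c)$. Substituting (2.2) lowers exponents and does not lower weights. Thus $y^t$ is a sum of terms with exponent at most $m-1$ and weight at least $t$. This proves (i).

For (ii), multiply (2.2) by $y^{\varphi-1}$. Terms with $i<m/p$ vanish modulo $p^2$. So do terms with $i>m/p$, because $p$ divides both $\binom mi$ and $y^m$. Hence $y^{m+\varphi-1}\equiv\pm\binom m{m/p}y^{m-1}\pmod{p^2}$. The coefficient of $T^0$ in $y^{m-1}$ is 1, so (ii) follows. ∎

**Lemma 2.2.** *For $w\colon W\to\mathbb Z_m^k$, let $E_w(X)$ be 1 if $w(X)=0$, and 0 otherwise. Then $\deg_mE_w\le k(m-1)$.*

*Proof.* Work in $\mathbb Z[T_1,\dots,T_k]/(T_1^m-1,\dots,T_k^m-1)$, and let $y_i=1-T_i$. Up to sign, $c_I(E_w)$ is the coefficient of $T^0$ in $\prod_{v\in I}(1-T^{w(v)})$.

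Each factor lies in the ideal $(y_1,\dots,y_k)$. The product therefore lies in the ideal generated by the monomials $\prod_i y_i^{t_i}$ with $\sum_i t_i=|I|$. By Lemma 2.1 (i), each such monomial is divisible by some $p^a$ with $\varphi a\ge|I|-k(m-1)$. ∎

**Corollary 2.3.** *We have $\operatorname{cost}_m(\mathcal Z)\ge\deg_m(\mathcal Z)$.*

*Proof.* If $w$ excludes $\mathcal Z$, then $(E_w)^U$ vanishes on $\mathcal Z$ and has value 1 at $\emptyset$. By Lemma 2.2 and (2.1), its weighted degree is at most $k(m-1)-|U|$. ∎

# 3 Circuits of congruences

From now until the end of Section 4, $m\ge3$ is any integer. A congruence that comes with $m-1$ new auxiliary elements has cost zero, and we study what can be computed with such congruences. The key fact is that the statement "this vector of $r$ bits is non-zero" can be negated without increasing $r$. We identify sets with their incidence vectors.

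**Definition 3.1 (Circuit).** A *circuit* consists of input bits and an ordered list of gates. A *gate* is applied to an affine form $\ell$, with integer coefficients, in the inputs and the bits of earlier gates. It introduces new bits $z_1,\dots,z_{m-1}$ and the congruence

$$\ell+z_1+\dots+z_{m-1}\equiv0\pmod m .$$

A *run* is an assignment of all bits that satisfies all congruences. An *output of width $r$* is a list of $r\ge1$ affine forms that take values in $\{0,1\}$ in every run. The circuit is *homogeneous* if none of its forms, including the output, has a constant term.

An input usually extends to several runs. In every run and at every gate:

- $z=0$ if and only if $\ell\equiv0\pmod m$;
- if $\ell=1$, then all $z_i$ are 1;
- if $\ell=2$, then exactly one $z_i$ is 0.

In particular, a homogeneous circuit has only one run with input zero, namely the zero run. Circuits are composed by substituting outputs for inputs.

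**Lemma 3.2.** *There is a homogeneous circuit with inputs $b\in\{0,1\}^r$ and $\sigma\in\{0,1\}$ and an output of width $r+1$ such that in every run, the output is non-zero if and only if $b\ne0$ and $\sigma=1$.*

*Proof.* We first treat two bits $u,v$. Apply a gate to $u+v$, let $z_1$ be its first bit, and put $e=u+v-z_1$. Then $e=0$ if $u+v\le1$, and $e\in\{1,2\}$ if $u=v=1$. Apply a second gate to $e$, and let $N(u,v)$ be the pair of its first two bits, which exist because $m\ge3$. Then $N(u,v)\ne(0,0)$ if and only if $u=v=1$.

Now put $\tau_0=\sigma$, and for $i=1,\dots,r$, let

$$(c_i,s_i)=N(b_i,\tau_{i-1}),\qquad\tau_i=\tau_{i-1}-s_i .$$

As $s_i=1$ requires $\tau_{i-1}=1$, the $\tau_i$ form a non-increasing sequence of bits. The output is $(c_1,\dots,c_r,\sigma-\tau_r)$.

If $\sigma=0$ or $b=0$, all pairs $(c_i,s_i)$ vanish, and so does the output. Otherwise, let $i$ be the first index with $b_i=1$. Then $\tau_{i-1}=1$, so $c_i=1$ or $s_i=1$. In both cases, the output is non-zero. ∎

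**Definition 3.3.** A set $\mathcal A\subseteq\{0,1\}^W$ is *$r$-definable* if there is a circuit with input $x\in\{0,1\}^W$ and an output of width $r$ that, in every run, is non-zero if and only if $x\in\mathcal A$.

**Lemma 3.4.**

*(i) An $r$-definable set is $r'$-definable for all $r'\ge r$.*

*(ii) A disjoint union of $r$-definable sets is $r$-definable. If the given circuits are homogeneous, so is the new one.*

*(iii) The complement of an $r$-definable set is $r$-definable. So is $\mathcal A\setminus\mathcal B$ if $\mathcal B\subseteq\mathcal A$ and both are $r$-definable.*

*(iv) The intersection of an $r$-definable and an $r'$-definable set is $(r+r')$-definable.*

*(v) A set obtained by fixing $a$ coordinates and imposing $k$ affine congruences modulo $m$, where $a+k\ge1$, is $(a+k(m-1))$-definable.*

*Proof.* For (i), pad the output with zeros. For (ii), add the outputs coordinatewise; at most one of them is non-zero in any run.

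For (iii), let $b_1,\dots,b_r$ be the given output. Start with the list $(1-b_1)$, and apply Lemma 3.2 successively with $\sigma=1-b_2,\dots,1-b_r$. The resulting list has width $r$, and it is non-zero if and only if $b=0$. Moreover, $\mathcal A\setminus\mathcal B$ is the complement of the disjoint union of $\mathcal B$ and the complement of $\mathcal A$.

Concatenating outputs defines a union, so (iv) follows from (iii). Finally, the set $\{x_v=1\}$ is 1-definable, and the bits of a gate applied to $\ell$ define the set $\{\ell\not\equiv0\}$. Hence (v) follows from (iii) and (iv). ∎

Negation uses the constant 1, whereas systems have to be homogeneous. The following lemma lets an input bit play the role of this constant.

**Lemma 3.5.** *If $\mathcal A$ is $r$-definable and $u\in W$, then $\mathcal A\cap\{x_u=1\}$ is $(r+1)$-definable by a homogeneous circuit.*

*Proof.* In a circuit for $\mathcal A$, replace every constant term $c$ by $cx_u$. This changes nothing when $x_u=1$. Apply a further gate to each output form, and let $b_i$ be the first bit of the $i$-th such gate. Then $b$ is a vector of bits in every run, and it equals the original output when $x_u=1$. Now apply Lemma 3.2 to $b$ and $\sigma=x_u$. ∎

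# 4 From polynomials to congruences

We now prove the upper bound in Theorem 1.3. In Section 4.1, we write a given polynomial as a signed sum of simple families, which we call blocks. In Section 4.2, we replace the signed sum by disjoint unions and differences of nested families, which circuits can follow.

The plan of turning algebraic cancellation into actual cancellation is inspired by the Whitney trick, as Mabillard and Wagner use it for Tverberg-type problems [11]. Adding and removing one-dimensional subcubes appears in work of Monet [13].

## 4.1 Blocks and their integer span

We work with finite subsets of an infinite set containing $V$, so that new elements are always available. Functions on $2^V$ are extended by zero.

**Definition 4.1.** For $j\ge0$, a *$j$-block* is a family

$$\{X\cup Y\mid Y\subseteq E,\ w(Y)=g\},$$

where $X$ and $E$ are disjoint finite sets, $k\ge0$, $w\colon E\to\mathbb Z_m^k$, $g\in\mathbb Z_m^k$, and $|E|\ge j+k(m-1)$. For $k=0$, we call it a *cube of dimension $|E|$*. Let $M_j$ be the integer span of the indicator functions of all $j$-blocks.

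For functions $P$ and $Q$ on disjoint ground sets, put $(P\otimes Q)(X\cup Y)=P(X)Q(Y)$. On disjoint ground sets, the product of a $j$-block and a $j'$-block is a $(j+j')$-block.

Let $\delta$ be the indicator function of $\{\emptyset\}$. If $c\delta\in M_j$, then by renaming elements, we can represent $c\delta$ by blocks on new elements. Since $\delta\otimes P=P$, we obtain

$$c\delta\in M_j\ \text{ and }\ P\in M_{j'}\quad\Longrightarrow\quad cP\in M_{j+j'}. \tag{4.1}$$

**Lemma 4.2.**

*(i) For every prime $p$ dividing $m$ and every $j$, we have $p^{j+m-1}\delta\in M_j$.*

*(ii) If $m=p^\alpha$, then $p\delta\in M_\varphi$.*

*Proof.* (i) Let $|E|=j+m-1$, and let $g$ generate the subgroup $H\subseteq\mathbb Z_m$ of order $p$. For $Y\subseteq E$, consider

$$\sum_{w\colon E\to H}\big(\mathbf 1[w(Y)=0]-\mathbf 1[w(Y)=g]\big).$$

This function of $Y$ lies in $M_j$. It equals $p^{|E|}$ at $Y=\emptyset$. It vanishes for $Y\ne\emptyset$, because $w(Y)$ then takes all values in $H$ equally often.

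(ii) We show $p\mathbf 1_C\in M_\varphi$ for every cube $C$, by downward induction on its dimension. If the dimension is at least $\varphi$, then $C$ is a $\varphi$-block.

Otherwise, take a set $E$ of $m+\varphi-1$ new elements, and consider the $\varphi$-block $B=\{Y\subseteq E\mid |E\setminus Y|\equiv0\pmod m\}$. Expanding its indicator function as a polynomial in $E\setminus Y$ gives

$$\mathbf 1_C\otimes\mathbf 1_B=\sum_{I\subseteq E}\gamma_{|I|}\,\mathbf 1_C\otimes\mathbf 1_{2^{E\setminus I}},$$

where $\gamma_t$ is, up to sign, the coefficient of $T^0$ in the element $y^t$ of Lemma 2.1.

The left-hand side lies in $M_\varphi$. Terms with $|I|\le m-1$ are multiples of cubes of dimension at least $\varphi$. Terms with $m\le|I|<|E|$ lie in $M_\varphi$ by induction, as $p\mid\gamma_{|I|}$. Hence the remaining term $\gamma_{|E|}\mathbf 1_C$ lies in $M_\varphi$.

By (i) and (4.1), so does $p^{|E|}\mathbf 1_C$. By Lemma 2.1 (ii), the greatest common divisor of $\gamma_{|E|}$ and $p^{|E|}$ is $p$. This completes the induction.The case $C=\{\emptyset\}$ is the statement. ∎

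## 4.2 Realising signed sums

Fix $j\ge1$. A *move* changes a finite family by adding a $j$-block that is disjoint from it, or by removing a $j$-block that is contained in it.

**Lemma 4.3.** *Let $P\colon2^V\to\mathbb Z$ satisfy $P\in M_j$ and $P(\emptyset)=1$. Then a sequence of moves transforms $\{\emptyset\}$ into a family $\mathcal J$ such that every $X\in\mathcal J$ has $X\cap V\neq\emptyset$ and $P(X\cap V)\ne0$.*

*Proof.* Write $-P=\sum_i\pm\mathbf 1_{B_i}$ with $j$-blocks $B_i$, allowing repetitions. Let $W_0\supseteq V$ be a finite set containing all elements used by these blocks. For $X\subseteq W_0$ and disjoint sets $E,E'$ of $j$ new elements each, we define two families:

$$\text{a }\textit{debt}\text{ at }X:\quad\{X\cup Y\mid\emptyset\ne Y\subseteq E\},$$

$$\text{a }\textit{credit}\text{ at }X:\quad\{X\cup Y\cup Y'\mid\emptyset\ne Y\subseteq E,\ \emptyset\ne Y'\subseteq E'\}.$$

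Every debt and every credit uses its own new elements. Two reversible operations are available.

(a) If $X$ is absent, we can add $X$ together with a debt at $X$, since they form a cube of dimension $j$.

(b) If $X$ is present, we can replace it by a credit at $X$. To do so, add the cube $\{X\cup Y\cup Y'\mid Y'\subseteq E'\}$ for each non-empty $Y\subseteq E$, and then remove the cube $\{X\cup Y\mid Y\subseteq E\}$.

Each operation only affects $X$ and sets that contain some of its own new elements.

We first replace $\emptyset$ by a credit. We then process the terms $\pm\mathbf 1_{B_i}$ one by one, such that no subset of $W_0$ is present between two steps. For a positive term, add $B_i$ and apply (b) to each of its members. For a negative term, apply (a) to each member of $B_i$, and remove $B_i$.

At the end, the number of credits minus the number of debts at $X$ is $\delta(X)-P(X)$. As long as there are a credit and a debt at the same set, we cancel them by reversing (b) and then (a).

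Every set that remains belongs to a credit or debt at some $X$ with $\delta(X)\ne P(X)$. Such an $X$ is a non-empty subset of $V$ with $P(X)\neq0$, and it is the intersection of the remaining set with $V$. ∎

**Proposition 4.4.** *Let $P$ be as in Lemma 4.3, and assume that $P$ vanishes on $\mathcal Z$. Then some system modulo $m$ of cost $|V|-j$ excludes $\mathcal Z$.*

*Proof.* Let $\{\emptyset\}=\mathcal J_0,\mathcal J_1,\dots,\mathcal J_t=\mathcal J$ be the families given by Lemma 4.3. Let $W\supseteq V$ be a non-empty finite set containing all elements used by the moves. We use inputs $x\in\{0,1\}^W$ and $y,y'\in\{0,1\}^j$, and we proceed in three steps.

*Step 1: The sets*

$$\mathcal R_i=\{(x,y')\mid x\ne0\text{ or }y'=0\}\setminus(\mathcal J_i\times\{0\})$$

*are $|W|$-definable.*

The set $\mathcal R_0=\{x\ne0\}$ is defined by the output $x$ itself. Each move removes a set $B\times\{0\}$ contained in $\mathcal R_i$, or adds such a set disjoint from $\mathcal R_i$, where $B$ is a $j$-block.

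The set $B\times\{0\}$ is given by fixing $|W|-|E|+j$ coordinates and imposing $k$ congruences, where $|E|\ge j+k(m-1)$. It is therefore $|W|$-definable. The claim follows by induction from Lemma 3.4.

*Step 2: There is a homogeneous circuit with an output of width $|W|+j$ that can only vanish if $(x,y,y')=0$ or $x\in\mathcal J$.*

Consider the following sets of inputs:

- $\{y=0,\ x=a\}$, for each $a\ne0$;
- $\{x=0,\ y'=a\}$, for each $a\ne0$;
- $\{y=a,\ (x,y')\in\mathcal R_t\}$, for each $a\ne0$.

They are pairwise disjoint. In each of them, some input bit is fixed to 1, and the remaining conditions are $(|W|+j-1)$-definable by Lemma 3.4 and Step 1. By Lemmas 3.5 and 3.4 (ii), their union is defined by a homogeneous circuit of width $|W|+j$.

Take an input outside this union. If $y=0$, the first two types of sets force $x=0$ and $y'=0$. If $y\ne0$, the second type forces $x\ne0$ or $y'=0$, and then the third forces $x\in\mathcal J$.

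*Step 3: Construction of the system.*

Take the congruences of all gates. For each output form $o$, add $m-2$ new bits and the congruence

$$o+z_1+\dots+z_{m-2}\equiv0\pmod m .$$

The left-hand side lies between 0 and $m-1$, so this forces $o$ and the new bits to vanish. Declare all bits except $x_v$, $v\in V$, to be auxiliary.

Each gate contributes 0 to the cost, and each output form contributes 1. There are $|W|-|V|+2j$ auxiliary inputs. Hence the cost is

$$(|W|+j)-(|W|-|V|+2j)=|V|-j .$$

In a solution, either all inputs vanish or $x\in\mathcal J$. In the first case, all bits vanish by homogeneity. In the second, the intersection of the solution with $V$ is non-empty and does not belong to $\mathcal Z$. ∎

*Proof of Theorem 1.3.* By Corollary 2.3, it remains to find a system of cost $\deg_m(\mathcal Z)$. Put $j=|V|-\deg_m(\mathcal Z)$. If $j=0$, we force each bit $x_v$ to vanish at cost 1, as in Step 3 above.

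Let $j\ge1$, and let $P$ attain $\deg_m(\mathcal Z)$. We have $P=\sum_Ic_I(P)\mathbf 1_{C_I}$, where $C_I=\{X\mid I\subseteq X\subseteq V\}$ is a cube of dimension $|V|-|I|$. Every non-zero term satisfies

$$|V|-|I|+\varphi\, v_p(c_I(P))\ge j .$$

By Lemma 4.2 (ii) and repeated use of (4.1), every term lies in $M_j$, and so $P\in M_j$.

As $p\nmid P(\emptyset)$, some integer combination of $P$ and $p^{j+m-1}\delta$ has value 1 at $\emptyset$. This combination vanishes on $\mathcal Z$, and it lies in $M_j$ by Lemma 4.2 (i). Proposition 4.4 now gives the system. ∎

**Remark 4.5.** If $m$ has two distinct prime divisors, Lemma 4.2 (i) gives $\delta\in M_j$ for all $j$. Proposition 4.4 then yields $\operatorname{cost}_m(\mathcal Z)=-\infty$. For $V=\emptyset$, this is the failure of the formula $\mathsf D(\mathbb Z_m^k)=k(m-1)+1$, which is due to [3].

**Remark 4.6.** Theorem 1.3 fails for $m=2$. Let $\mathcal Z$ be the zero set of $(1-x_3)(1-x_4)-x_1x_2$, so $\deg_2(\mathcal Z)\le2$. The solutions of a system modulo 2 of cost at most 2 that excludes $\mathcal Z$ would project injectively onto a subspace of $\mathbb Z_2^4$ of dimension at least 2. However, the non-zero vectors outside $\mathcal Z$ are $1000$, $0100$, $1110$, $1101$ and $1111$, and none of them is a sum of two others.

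**Remark 4.7.** All coefficients of a system can be taken in $\{0,1\}$ without changing its cost. Indeed, a gate applied to a bit $x_v$ produces $m-1$ exact copies of it. A coefficient $a\in\{0,\dots,m-1\}$ of $x_v$ can then be replaced by the sum of $a$ copies.

# 5 The order of partial enumeration procedures

In this section, we prove Theorem 1.4. For the upper bound, we use the following sufficient condition. A family $\mathcal S\subseteq2^T$ is *$d$-covering on $T$* if every subset of $T$ of size at most $d$ lies in one of its members.

**Lemma 5.1 ([14, Corollary 3.9]).** *Let $d\ge1$ and $\mathcal G\subseteq\mathcal L$. Assume that no non-empty $T\in\mathcal G$ admits an intersection-closed $d$-covering family $\mathcal S\subseteq\mathcal L\setminus\mathcal G$ on $T$. Assume that the same holds after all sets in $\mathcal L$ and $\mathcal G$ are replaced by their complements. Then the partial enumeration procedure of order $d$ is correct on $\mathcal G$.*

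*Proof of Theorem 1.4 (i).* Put $d=k(m-1)+\operatorname{exc}_m(\mathcal F)$. Taking complements preserves both the form of $\mathcal G$ and the excess, so it suffices to check the first assumption of Lemma 5.1. Suppose that $\mathcal S$ is such a family on $T'\in\mathcal G$. For $X\subseteq T'$, define

$$Q(X)=(-1)^{|X|}\sum_{\mathcal A\subseteq\mathcal S:\ \bigcap\mathcal A=T'\setminus X}(-1)^{|\mathcal A|},$$

where the empty intersection is $T'$. As $T'\notin\mathcal S$, we have $Q(\emptyset)=1$. If $X\ne\emptyset$ and $Q(X)\ne0$, then $T'\setminus X\in\mathcal S$.

Up to sign, $c_I(Q)$ is the sum of $(-1)^{|\mathcal A|}$ over all subfamilies $\mathcal A$ of $\{S\in\mathcal S\mid S\supseteq T'\setminus I\}$. This sum vanishes if $|T'\setminus I|\le d$. Hence $\deg_mQ\le|T'|-d-1$.

Let $w(v)\in\mathbb Z_m^k$ record which of the sets $S_1,\dots,S_k$ contain $v$. Then $T'\setminus X$ satisfies the congruences if and only if $w(X)=0$. Put $T=T'\cap V$ and $P=(QE_w)^{T'\cap U}$.

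Suppose that $T\setminus X\in\mathcal F$ and that $Y\subseteq T'\cap U$ contributes a non-zero term to $P(X)$. Then $T'\setminus(X\cup Y)$ lies both in $\mathcal G$ and in $\mathcal S\cup\{T'\}$, so $X=Y=\emptyset$. Consequently, $P(\emptyset)=1$ and $P$ vanishes on $\mathcal Z_T^-$. By Lemma 2.2 and (2.1),

$$\deg_m(\mathcal Z_T^-)\le\deg_mP\le|T|-d-1+k(m-1)=|T|-\operatorname{exc}_m(\mathcal F)-1 .$$

This contradicts the definition of the excess. ∎

*Proof of Theorem 1.4 (ii).* By symmetry under complements, we may assume that $\operatorname{exc}_m(\mathcal F)=|V\setminus T|-\deg_m(\mathcal Z_T^+)$ for some $T\in\mathcal F$.

By Theorem 1.3 and Remark 4.7, there is a system $w$ on $V\setminus T$ with coefficients in $\{0,1\}$ that excludes $\mathcal Z_T^+$ at cost $\deg_m(\mathcal Z_T^+)$. Adding a gate applied to the zero form if necessary, we have $k\ge1$. The set $W=(V\setminus T)\cup U$ has exactly $k(m-1)+\operatorname{exc}_m(\mathcal F)$ elements.

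Let $\mathcal G$ consist of all $S\subseteq V\cup U$ with $S\cap V\in\mathcal F$ and $w(S\cap W)=0$. Then $T$ is the only member of $\mathcal G$ that contains $T$. Hence $T$ is the unique minimiser over $\mathcal G$ of the modular function

$$f(S)=-(|W|+1)\,|S\cap T|-|S\cap W| .$$

For a pair $A,B$, the procedure computes the set $(V\cup U)\setminus B$. This equals $T$ only if $B=W$, so order $|W|$ is necessary. ∎

# 6 One additional parity constraint

We now prove Theorem 1.5. Applying Theorem 1.3 directly would need far too many congruences. We therefore apply it to one polynomial in seven bits, and combine quadratically many copies of the resulting system.

**Lemma 6.1.** *Let $m$ be an odd prime power. There is a system modulo $m$ on seven bits $\sigma,b,s_1,s_2,c_1,c_2,c_3$, with cost at most 3 and coefficients in $\{0,1\}$, whose solutions have the following properties.*

*(i) If $\sigma=0$, then $c_1+c_2+c_3\equiv s_1+s_2+b\pmod2$.*

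*(ii) If $s_1=s_2=0$, and if $\sigma=1$ or $b=0$, then $c_1=c_2=c_3=0$.*

*(iii) If all seven bits vanish, so do the auxiliary bits.*

*Proof.* Write $\hat x=1-2x$, and let $e_1,e_2,e_3$ be the elementary symmetric polynomials in $\hat c_1,\hat c_2,\hat c_3$. Put $L=\hat s_2\hat b+2\sigma b$ and

$$P=(e_3+\hat s_1L)(1+\hat s_1e_1).$$

As $\hat x^2=1$ for every bit $x$, we have $P=e_3+\hat s_1e_2+Le_1+\hat s_1L$. Thus $P$ has degree at most 3. Its value at zero is 8, which is coprime to $m$. Theorem 1.3 and Remark 4.7 give a system of cost at most 3 that excludes the zeros of $P$. In particular, (iii) holds.

Consider a solution, so that both factors of $P$ are non-zero. If $\sigma=0$, the first factor gives $e_3=\hat s_1\hat s_2\hat b$, which is (i). Under the assumptions of (ii), we have $\hat s_1=L=1$. The first factor then gives $e_3=1$, so $e_1\in\{3,-1\}$. The second factor rules out $e_1=-1$, and hence $c_1=c_2=c_3=0$. ∎

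*Proof of Theorem 1.5.* Let $k_0\geq 1$ be the number of congruences in Lemma 6.1. Fix $j\ge1$ and bits $\sigma_1,\dots,\sigma_j$. We build lists $\Lambda_0,\dots,\Lambda_j$, where $\Lambda_i$ has $3i$ entries, each of which is a bit or the constant 0. The list $\Lambda_0$ is empty.

To build $\Lambda_i$, start with the state $(s_1,s_2)=(0,0)$ and go through the entries $b$ of $\Lambda_{i-1}$. For each entry, introduce new bits $c_1,c_2,c_3$ and a copy of the system from Lemma 6.1, with $\sigma=\sigma_i$ and with its own auxiliary bits. Append $c_3$ to $\Lambda_i$, and let $(c_1,c_2)$ be the new state. At the end, append the two entries of the state and $\sigma_i$.

Consider a solution of all these congruences. If $\sigma_i=0$, then the sums of $\Lambda_i$ and $\Lambda_{i-1}$ have the same parity by (i). If $\sigma_i=1$, then the sum of $\Lambda_i$ is 1 by (ii). Hence the sum of $\Lambda_j$ is odd unless all $\sigma_i$ vanish.

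We add the constraint that this sum is even. Every solution then has $\sigma_1=\dots=\sigma_j=0$. Applying (ii) and (iii) to the copies in the order of their construction shows that all bits vanish.

There are $g=3j(j-1)/2$ copies, and each introduces at least $k_0(m-1)$ new bits. The coefficient vectors of all bits thus form a zero-sum free sequence in $\mathbb Z_m^{k_0g}\oplus\mathbb Z_2$ of length at least $k_0g(m-1)+j$.

For any $k\ge k_0g$, we add $m-1$ copies of each further unit vector, and obtain length at least $k(m-1)+j$. This proves the inequality with $c=\sqrt{2/(3k_0)}$; the case $\lfloor c\sqrt k\rfloor=0$ needs unit vectors only. All coefficients lie in $\{0,1\}$, so the statement on partial enumeration follows by minimising $-|S|$. ∎

# 7 Cross numbers

To prove Theorem 1.6, we compute the cost of excluding a binary code by congruences with an odd modulus. For a sequence $h=(h_v)_{v\in V}$ of non-zero elements of $\mathbb Z_2^s$, let

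$$\mathcal C=\{X\subseteq V\mid h(X)=0\},\qquad\mathcal Z_h=\mathcal C\setminus\{\emptyset\}.$$

**Lemma 7.1.** *For every odd prime power $m=p^\alpha$, we have $\operatorname{cost}_m(\mathcal Z_h)=(|V|-\operatorname{disc}(h))/2$.*

*Proof.* The family $\mathcal C$ is a binary linear code. Its dual consists of the sets $N_\lambda=\{v\mid\langle\lambda,h_v\rangle=1\}$. If $Y$ is the set of $v$ with $\varepsilon_v=-1$, then the sum in the definition of $\operatorname{disc}(h)$ equals $|V|-2|Y\triangle N_\lambda|$. Hence

$$R:=\max_{Y\subseteq V}\min_\lambda|Y\triangle N_\lambda|=\frac{|V|-\operatorname{disc}(h)}2 .$$

By Theorem 1.3, it suffices to show $\deg_m(\mathcal Z_h)=R$. We use the characters $\chi_Y(X)=(-1)^{|X\cap Y|}$, which are integer polynomials of degree $|Y|$.

For each $Y\subseteq V$, choose $Y'=Y\triangle N_\lambda$ with $|Y'|\le R$, and put $P=\sum_Y\chi_{Y'}$. On $\mathcal C$, we have $\chi_{Y'}=\chi_Y$, and hence $P=\sum_Y\chi_Y=2^{|V|}\delta$. As $p$ is odd, $P$ shows $\deg_m(\mathcal Z_h)\le R$.

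Conversely, let $P$ attain $d=\deg_m(\mathcal Z_h)$. Modulo $p$, it has degree at most $d$, so it is a combination of characters $\chi_Y$ with $|Y|\le d$. For every $Y_0\subseteq V$, we have

$$\sum_{X\in\mathcal C}P(X)\chi_{Y_0}(X)=P(\emptyset)\not\equiv0\pmod p .$$

Thus $\sum_{X\in\mathcal C}\chi_{Y\triangle Y_0}(X)\ne0$ for some $Y$ with $|Y|\le d$. This means that $Y\triangle Y_0=N_\lambda$ for some $\lambda$, and so $R\le d$. ∎

**Lemma 7.2.** *For $s\ge1$, we have $2^{(s-1)/2}\le\rho(s)\le2^s$.*

*Proof.* For the upper bound, pair up equal terms of $h$ and give them opposite signs. Fewer than $2^s$ terms remain.

For the lower bound, take $V=\mathbb Z_2^{s-1}$ and $h_v=(1,v)$. For any signs $\varepsilon$, Parseval's identity gives

$$\sum_{\mu\in V}\Big(\sum_{v\in V}\varepsilon_v(-1)^{\langle\mu,v\rangle}\Big)^2=|V|^2 .$$

Some inner sum thus has absolute value at least $|V|^{1/2}$. The first coordinate of $\lambda=(\lambda_0,\mu)$ can be chosen to make it positive. ∎

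*Proof of Theorem 1.6.* Concatenating sequences shows that $\operatorname{cr}(G\oplus G')\ge\operatorname{cr}(G)+\operatorname{cr}(G')$. We proceed in three steps.

*Step 1: For every odd prime power $m$, every $t\ge0$ and all sufficiently large $k$,*

$$\operatorname{cr}(\mathbb Z_m^k\oplus\mathbb Z_2^t)\ge\frac{k(m-1)}m+\frac{\rho(t)}{2m}. \tag{7.1}$$

Let $h$ attain $\rho(t)$. By Lemma 7.1, some system $w\colon V\cup U\to\mathbb Z_m^k$ excludes $\mathcal Z_h$ and has $|U|=k(m-1)-(|V|-\rho(t))/2$.

Consider the sequence with terms $(w(v),h_v)$ for $v\in V$ and $(w(u),0)$ for $u\in U$. A subsequence with sum zero is a solution $X$ with $X\cap V\in\mathcal C$, so it is empty.

The terms indexed by $V$ have order at most $2m$, and the others have order at most $m$. The cross number is therefore at least $|U|/m+|V|/(2m)$, which is the right-hand side of (7.1). Larger values of $k$ follow by adding summands $\mathbb Z_m$.

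*Step 2: Proof of (i).*

Adding $s-t$ summands $\mathbb Z_2$ to (7.1), with $m=p$ and the best $t$, gives the lower bound for large $k$.

For the upper bound, take a zero-sum free sequence in $\mathbb Z_p^k\oplus\mathbb Z_2^s$. Its terms of order 2 are linearly independent. Say that there are $s-t$ of them. Their subset sums form a subgroup $H$, so the remaining terms stay zero-sum free modulo $H$. The quotient is $\mathbb Z_p^k\oplus\mathbb Z_2^t$, and passing to it does not increase orders.

In the quotient, let $V$ index the remaining terms whose second component $h_v$ is non-zero, and let $U$ index the others. Their orders are $2p$ and $p$, respectively. The first components form a system modulo $p$ that excludes $\mathcal Z_h$. By Lemma 7.1, we get $|U|\le k(p-1)-(|V|-\operatorname{disc}(h))/2$. Hence the cross number of the original sequence is at most

$$\frac{s-t}2+\frac{|U|}p+\frac{|V|}{2p}\ \le\ \frac{s-t}2+\frac{k(p-1)}p+\frac{\rho(t)}{2p}.$$

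For $p=3$ and $s=12$, Lemma 7.2 gives $\rho(12)>45$. Thus, for large $k$,

$$\operatorname{cr}(\mathbb Z_3^k\oplus\mathbb Z_2^{12})>\frac{2k}3+\frac{15}2>\frac{2k}3+6=\operatorname{cr}^*(\mathbb Z_3^k\oplus\mathbb Z_2^{12}).$$

*Step 3: Proof of (ii).*

Write $n=2^amn'$, where $a\ge1$, $m$ is an odd prime power, and $n'$ is coprime to $2m$. By Lemma 7.2, we can choose $t$ with $\rho(t)/(2m)\ge t+1$. Take $k\geq 1$ such that (7.1) holds, and put $G=\mathbb Z_m^k\oplus\mathbb Z_{2^a}^t$.

The group $G$ contains $\mathbb Z_m^k\oplus\mathbb Z_2^t$, and $\operatorname{cr}^*(G)\le k(m-1)/m+t$. Hence $\operatorname{cr}(G)\ge\operatorname{cr}^*(G)+1$.

With $r_0=\max\{k,t\}$, the group $\mathbb Z_n^r$ has a direct summand $G^{\lfloor r/r_0\rfloor}$. As $\operatorname{cr}$ is superadditive, $\operatorname{cr}^*$ is additive, and $\operatorname{cr}\ge\operatorname{cr}^*$, the claim follows. ∎

# 8 Conclusion

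For prime powers $m\ge3$, and with no bound on the number of congruences, the weighted degree is the only obstruction to excluding a family of sets. Whenever the polynomial argument cannot prove a bound on the cost, there is a system that violates the bound.

Two questions remain. First, we do not know the true growth of $\mathsf D(\mathbb Z_m^k\oplus\mathbb Z_2)-k(m-1)$ for a fixed odd prime power $m$. Theorem 1.5 gives a lower bound of order $\sqrt k$, and the general upper bound of [2] is linear in $k$. Second, our counterexamples to (1.1) have large rank and rely on binary codes.

**Open Problem.** Does $\operatorname{cr}(G)=\operatorname{cr}^*(G)$ hold for all abelian groups of odd order? Does it hold for all cyclic groups?
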